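\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\rd}{{\mathrm d}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calE}{{\cal E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{\mathrm{op}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Worst-Case Relaxation of Optimally Controlled Populations with Nearly Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of Langevin agents under steady state optimal feedback relaxes at a rate equal to the spectral gap of a Schr\"odinger operator. For linear dynamics and quadratic cost this is the Riccati rate $\Omega$. We ask how much of it survives when the cost is isotropic and the Hessian of the Langevin potential stays within $\eps\Omega$ of a multiple of the identity. For $\eps$ below a universal constant, and in every dimension, the answer is governed by one number $\Lambda$, the product of $\eps$ and the normalized root mean square nominal control. The worst-case rate is $\Omega\exp(-(1+o(1))\Lambda^2)$ as $\eps\to0$ and $\Lambda\to\infty$. For bounded $\Lambda$ it is asymptotically at least $\Omega$ times the tunnelling splitting of the quantum double oscillator, with equality in fixed dimension. \\
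\indent Since $\Lambda^2$ grows linearly with the state dimension, optimal feedback can make an almost linear, strongly stable population exponentially slow. For convex potentials with bounded Hessian and minimum at the target, we show that the relaxation time is at most exponential in the dimension, however large the Hessian is.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A large population of identical, non-interacting stochastic agents can be regulated by giving every agent the feedback law of one optimal control problem (OCP). Bakshi, Fan and Theodorou \cite{BFT} studied this design for Langevin agents. They wrote the equations for the value and the density as Schr\"odinger equations with a common potential, and proved that the stationary density is stable when this potential tends to infinity. Their constraint makes the relaxation rate positive, but it does not say how large the rate is.

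For free agents with running cost $(Q|x|^2+R|u|^2)/2$ the rate is $\sqrt{Q/R}$, in every dimension and at every noise level. The question of this paper is: how large must $Q/R$ be for this rate to survive a nonlinear drift with Lipschitz constant $\ell$? One expects that $Q/R\gg\ell^2$ is enough, and for the linear feedback it is. For the optimal feedback it is not. If the drift vanishes at the target and the state has dimension $d$, the worst-case relaxation time is
\begin{equation}
\sqrt{\frac RQ}\,\exp\Big((1+o(1))\frac{\ell^2Rd}{2Q}\Big)\qquad\text{as}\quad \frac{\ell^2R}{Q}\to0,\quad\frac{\ell^2Rd}{Q}\to\infty. \label{headline}
\end{equation}

The closest earlier results bound a Schr\"odinger gap through convexity of the potential. Brascamp and Lieb \cite{BL} proved log-concavity of the ground state for convex potentials. Andrews and Clutterbuck \cite{AC} obtained a sharp comparison with a one dimensional operator from a modulus of convexity, and elliptic and probabilistic proofs followed (\cite{Ni}, \cite{GLL}). Chaintron, Conforti and Eichinger \cite{CCE} developed such estimates on $\Rb^d$ for Langevin generators with a potential. These results need a modulus of convexity for the full Schr\"odinger potential. That potential contains the Laplacian of the Langevin potential, so a Lipschitz bound on the drift gives no such modulus. Aida \cite{Aida} and Gross \cite{Gross} bound the gap of a perturbed hypercontractive operator by exponential moments of the perturbation. Bounds of that type can be applied to the normal form used below, but they do not identify the sharp exponent.

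In control theory, Conforti \cite{Conforti} proved exponential turnpike estimates by reflection coupling, for costs which are Lipschitz in the state. Feedback has been used to accelerate relaxation in \cite{KMP} and to reshape metastable landscapes in \cite{GHBN}. Symmetry breaking in finite-time optimal control appears in (\cite{Kappen}, \cite{MMLB}). To our knowledge, the worst-case rate of the optimal closed loop over a class of drifts has not been determined before.

The first contribution of this paper is a guaranteed rate for isotropic quadratic costs and potentials whose Hessian is close to a multiple of the identity (theorem \ref{ThmLower}). It requires no bound on third derivatives, and its error terms are uniform in the dimension. The bound is the gap of the double oscillator of elementary quantum mechanics \cite{Merzbacher}.

The main contribution is that this guarantee is sharp. The whole double oscillator curve is attained in the limit of weak nonlinearity in fixed dimension (theorem \ref{ThmLoad}). Its exponent is attained uniformly in the dimension (theorem \ref{ThmMain}), which gives \eqref{headline}.

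The third contribution concerns design. In the weakly nonlinear regime we obtain a constraint on $Q/R$ which is necessary and sufficient for retaining a fixed fraction of the Riccati rate. For convex potentials with minimum at the target we remove the smallness condition, and find the order of the exponent for every Hessian bound (corollary \ref{CorConvex}).

Section \ref{sec:problem} states the problem. Section \ref{sec:compare} gives a normal form and compares it with the double oscillator. The guaranteed rate is proved in section \ref{sec:rate} and slow populations are constructed in section \ref{sec:slow}. Section \ref{sec:design} treats control design, and section \ref{sec:conclusions} concludes.

\section{Control of Nearly Linear Populations}
\label{sec:problem}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm and $t_+=\max(t,0)$. The letter $C$ and the symbol $O(\cdot)$ denote universal constants, which may change from line to line. In particular they do not depend on $d$. Inequalities between operators are meant as quadratic forms.

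\subsection{Control problem}

The state $x_s\in\Rb^d$ of an agent obeys
\begin{equation}
\rd x_s=-\nabla\nu(x_s)\,\rd s+u(s)\,\rd s+\sigma\,\rd B_s, \label{dyn}
\end{equation}
where $B$ is a standard Brownian motion and $\sigma>0$. For $Q,R>0$ and a target $x_r$, problem \textbf{(P)} is
\begin{equation}
\min_u\lim_{T\to\infty}\frac1T\,\Eb\int_0^T\Big(q(x_s)+\frac R2|u(s)|^2\Big)\rd s,\qquad q(x)=\frac Q2|x-x_r|^2,
\end{equation}
subject to \eqref{dyn}. We assume:
\begin{itemize}
\item[\textbf{(A0)}] $\nu$ is smooth and has bounded Hessian.
\end{itemize}

\subsection{Schr\"odinger representation}

Following \cite{BFT}, let
\begin{equation}
H=\frac{V}{\sigma^2R}-\frac{\sigma^2}2\Delta,\qquad V=q+\frac R2|\nabla\nu|^2-\frac{\sigma^2R}2\Delta\nu .
\end{equation}
Under \textbf{(A0)} we have $V\to\infty$ at infinity, which is the stability constraint of \cite{BFT}. Thus $H$ has eigenvalues $\lambda_0<\lambda_1\le\cdots$ and a positive normalized ground state $f^\infty$. The optimal cost is $\sigma^2R\lambda_0$, the optimal feedback is $u^\infty=\nabla\nu+\sigma^2\nabla\ln f^\infty$, and the stationary density is $p^\infty=(f^\infty)^2$. Under $u^\infty$, the function $(p(t,\cdot)-p^\infty)/f^\infty$ evolves by $e^{-t(H-\lambda_0)}$. Its $L^2$ norm therefore decays at the \emph{closed-loop rate}
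\[
\gamma(\nu):=\lambda_1-\lambda_0,
\]
and no larger rate holds for all perturbations.

\subsection{Nominal solution}

Fix $a\in\Rb$ and $b\in\Rb^d$, and call $\frac a2|x|^2+b\cdot x$ the nominal potential. We place the origin at the mean of the optimally controlled nominal population, which amounts to $x_r=Rab/Q$. If $a=0$ or $b=0$, the origin is the target. The nominal optimal feedback and its rate are
\[
u_0(x)=b-(\Omega-a)x,\qquad\Omega=\sqrt{a^2+Q/R}.
\]
The vector $b$ is a constant load which the control has to carry. The stationary mean of $|u_0|^2$ in the nominal closed loop is
\[
\calE=|b|^2+\frac{(\Omega-a)^2\sigma^2d}{2\Omega}.
\]
For $\ell>0$ we consider the potentials which satisfy:
\begin{itemize}
\item[\textbf{(A1)}] $\nabla\nu(0)=b$ and $\|\nabla^2\nu(x)-aI\|_\op\le\ell$ for all $x$.
\end{itemize}

\begin{definition}
The worst-case rate $\gamma_*$ is the infimum of $\gamma(\nu)$ over all $\nu$ satisfying \textbf{(A0, A1)}. We set
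\begin{equation}
\eps=\frac\ell\Omega,\qquad m^2=\frac{\calE}{\sigma^2\Omega},\qquad\Lambda=\eps m. \label{Lambda}
\end{equation}
\end{definition}

Weak nonlinearity means:
\begin{itemize}
\item[\textbf{(A2)}] $\eps\le\eps_0$, where $\eps_0>0$ is a sufficiently small universal constant.
\end{itemize}
This assumption does not restrict the size of $\Lambda$.

\section{Comparison with the Double Oscillator}
\label{sec:compare}

\subsection{Normal form}

Measure time in units of $1/\Omega$, length in units of $\sigma/\sqrt\Omega$, $\nu$ in units of $\sigma^2$ and running cost in units of $\sigma^2R\Omega$. All proofs use these units, so that $\Omega=\sigma=R=1$. Put
\[
k=1-a\in(0,2),\quad\xi=kx-b,\quad\eta=\nu-\tfrac a2|x|^2-b\cdot x,\quad W=\tfrac12|x|^2+\eta .
\]
Then $u_0=-\xi$, $m^2=|b|^2+k^2d/2$, $\nabla\eta(0)=0$ and $\|\nabla^2\eta\|_\op\le\eps$. Substituting $\nabla\nu=\nabla W-\xi$, $Q=1-a^2$ and $Qx_r=ab$ into $V$ gives
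\[
V=\tfrac12|\nabla W|^2-\tfrac12\Delta W-\xi\cdot\nabla\eta+\text{constant}.
\]
Let $\mu$ be the probability measure with density proportional to $e^{-2W}$. It is the stationary law of the nonlinear agents under the nominal feedback. After division by the square root of this density, and up to an additive constant, $H$ becomes
\begin{equation}
A=-\calL+U,\qquad\calL=\tfrac12\Delta-\nabla W\cdot\nabla,\qquad U=-\xi\cdot\nabla\eta, \label{normal}
\end{equation}
acting on $L^2(\mu)$. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to this space, and $\mu(F)$ is the mean of $F$. The form of $-\calL$ is $\frac12\|\nabla h\|^2$. Until section \ref{sec:design}, $\lambda_j$ denotes the eigenvalues of $A$. Since $k|x|\le|\xi|+m$,
\begin{equation}
\nabla U=-\nabla^2\eta\,\xi-k\nabla\eta,\qquad|\nabla U|\le\eps(2|\xi|+m). \label{gradU}
\end{equation}

The potential $U$ is the first order change in control cost caused by the extra force $-\nabla\eta$. A small force saves much effort if it points along a large control. Accordingly, the first term of $\nabla U$ can have size $\Lambda$ on typical states, and its direction can reverse abruptly. This suggests comparison with the potential $-\Lambda|z|$ in one dimension.

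We use the following published inequalities (\cite{BE}, \cite{OV}). If $\nabla^2W\ge\kappa I$ with $\kappa>0$, then $\mathrm{Var}_\mu F\le\|\nabla F\|^2/(2\kappa)$, and for $\|h\|=1$,
\begin{equation}
\kappa\,d_2(h^2\mu,\mu)^2\le\mu(h^2\ln h^2)\le\|\nabla h\|^2/\kappa, \label{LSI}
\end{equation}
where $d_2$ is the quadratic Wasserstein distance. Under \textbf{(A2)} we take $\kappa=1-\eps$. Every $1$-Lipschitz map $F$, scalar or vector valued, then satisfies
\begin{equation}
\|Fh\|\le\|F\|+\|\nabla h\|/(1-\eps),\qquad\|h\|=1. \label{transport}
\end{equation}
Let $\mu_0$ be the centered Gaussian law with covariance $I/2$. Taking $h^2\mu=\mu_0$ in \eqref{LSI} gives
\begin{equation}
d_2(\mu_0,\mu)\le2\|\nabla\eta\|_{L^2(\mu_0)}\le2\eps\sqrt{d/2},\qquad\text{hence}\quad\|\xi\|\le m+2\Lambda. \label{gauss}
\end{equation}

\begin{lemma}\label{LemForm}
Let \textbf{(A1, A2)} hold and let $|\nabla\tilde U|\le\eps(2|\xi|+m)$. For $\|h\|=1$,
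\[
|\langle h,\tilde Uh\rangle-\mu(\tilde U)|\le\tfrac14\|\nabla h\|^2+C\Lambda^2 .
\]
The operator $-\calL+\tilde U$ has discrete spectrum, and its two lowest eigenvalues lie between $\mu(\tilde U)-C\Lambda^2$ and $\mu(\tilde U)+C(1+\Lambda^2)$.
\end{lemma}
\begin{proof}
Couple $\mu$ and $h^2\mu$ optimally and integrate $\nabla\tilde U$ along the segments joining coupled points. By \eqref{gauss}, the left side is at most
\[
\eps(2\|\xi\|+m+4d_2)\,d_2\le C\Lambda d_2+4\eps d_2^2,\qquad d_2=d_2(h^2\mu,\mu)\le2\|\nabla h\|.
\]
This proves the inequality and the lower eigenvalue bound. The spectrum of $-\calL$ is discrete because $|\nabla W|^2-\Delta W\to\infty$, and a perturbation with relative form bound $1/2$ preserves discreteness. Integration by parts gives $1\le\mathrm{Var}_\mu(x_1)\,\mu(2\partial_1^2W)$. Hence $\|\nabla h\|^2\le2+2\eps$ for normalized $h$ in the span of $1$ and $x_1$, and the min-max principle gives the upper bound.
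\end{proof}

Two standard devices will be used repeatedly. The first is Agmon's estimate \cite{Agmon}. If $Ah=\lambda h$ and $A-\lambda\ge\Theta$ for a function $\Theta$, then every bounded Lipschitz $g$ satisfies
\begin{equation}
\int\big(\Theta-\tfrac12|\nabla g|^2\big)e^{2g}h^2\,\rd\mu\le0, \label{agmon}
\end{equation}
because $\langle e^gh,(A-\lambda)e^gh\rangle=\frac12\|e^gh\nabla g\|^2$. For the second, suppose that $W$ and $U$ are even in $x_1$. Let $h_0$ be the normalized ground state and $P$ the mass of $\{|x_1|\le1\}$ under $h_0^2\mu$. The odd test function $h_0\max(-1,\min(x_1,1))$ gives
\begin{equation}
\lambda_1-\lambda_0\le\frac{P}{2(1-P)}. \label{slab}
\end{equation}

\subsection{The double oscillator}

\begin{definition}
For $\Lambda\ge0$, let $E_0<E_1$ be the lowest eigenvalues of $-\frac12\partial_z^2+\frac12(|z|-\Lambda)^2$ on $L^2(\Rb)$. Let $f_0,f_1$ be the normalized eigenfunctions which are positive for $z>0$. The tunnelling splitting is $\Gamma(\Lambda)=E_1-E_0$.
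\end{definition}

Here $f_0$ is even and $f_1$ is odd, so $E_0$ and $E_1$ are the lowest Neumann and Dirichlet eigenvalues on $(0,\infty)$. We have $\Gamma(0)=1$, and classically $\Gamma(\Lambda)\sim2\pi^{-1/2}\Lambda e^{-\Lambda^2}$ for large $\Lambda$ \cite{Merzbacher}. Only the following elementary facts are needed.

\begin{lemma}\label{LemGamma}
The ratio $F=f_1/f_0$ has $F'>0$ on $[0,\infty)$. The function $\Gamma$ is continuous and decreasing, $\Gamma(\Lambda)\ge e^{-\Lambda^2}/C$, and $\Gamma(\Lambda)\le e^{-(\Lambda-3)^2}$ for $\Lambda\ge3$. Further, $0\le E_0\le1/2$ and $|\rd E_0/\rd\Lambda|\le1$.
\end{lemma}
\begin{proof}
The Wronskian $f_0^2F'$ vanishes at infinity and has derivative $-2\Gamma f_0f_1<0$ on $(0,\infty)$, so $F'>0$. Thus $f_1^2-f_0^2$ changes sign once on $(0,\infty)$, from negative to positive, and $\Gamma'=-\int|z|(f_1^2-f_0^2)\,\rd z<0$.

Domain monotonicity gives $E_1\ge1/2$. The Neumann test function $e^{-(z-\Lambda)^2/2}$ gives $E_0\le1/2-\Lambda e^{-\Lambda^2}/(2\sqrt\pi)$. Together with monotonicity this proves the lower bound on $\Gamma$. Also $|\rd E_0/\rd\Lambda|\le\int\big||z|-\Lambda\big|f_0^2\,\rd z\le\sqrt{2E_0}\le1$.

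For the upper bound, use \eqref{agmon} with $\Theta=\frac12(|z|-\Lambda)^2-\frac12$ and $g=\frac12(\Lambda-2-|z|)_+^2$. The bracket is at least $3/2$ for $|z|\le\Lambda-2$, and at least $-1/2$ elsewhere. Hence $P\le\frac13e^{-(\Lambda-3)^2}$, and \eqref{slab} applies.
\end{proof}

\begin{lemma}\label{LemFamily}
For $\Lambda>0$ there are $s_0>0$ and smooth functions $\theta_s$ on $[0,\infty)$, $0\le s\le s_0$, such that
\[
\theta_s\theta_s'-\tfrac12\theta_s''=z-\Lambda,\qquad\theta_s\le z,\qquad-2s_0-2\Lambda^2\le\theta_s'\le1 .
\]
Moreover $\theta_0=z-\Lambda$, $\theta_{s_0}=-f_0'/f_0$, and $\theta_s(0)<0$ for $s<s_0$. The map $s\mapsto\theta_s-z$ is continuous in the supremum norm.
\end{lemma}
\begin{proof}
For $s>0$, integration by parts shows that
\[
f(z)=e^{-(z-\Lambda)^2/2}\int_0^\infty t^{s-1}e^{-t^2/4-t(z-\Lambda)}\,\rd t
\]
solves $-\frac12f''+\frac12(z-\Lambda)^2f=(\frac12-s)f$. Set $\theta_s=-f'/f=z-\Lambda+n_s(z)$, where $n_s(z)>0$ is the mean of $t$ under the normalized integrand, and set $n_0=0$. The Riccati equation reads
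\[
n_s'=n_s^2+2(z-\Lambda)n_s-2s,
\]
and its derivative is the stated equation for $\theta_s$. Since $-n_s'$ is a variance, $n_s$ is decreasing, and it tends to zero at infinity. Pointwise continuity in $s$, which also holds at $s=0$, is therefore uniform in $z$.

As $n_s(0)\to\infty$ for $s\to\infty$, there is a first $s_0$ with $n_{s_0}(0)=\Lambda$. For this value $f$ is positive and square integrable with $f'(0)=0$, so it is a multiple of $f_0$. For $s\le s_0$ we have $0\le n_s\le\Lambda$, and the Riccati equation gives the remaining bounds.
\end{proof}

\subsection{Gap comparison}

The next theorem adapts the two-point maximum principle of (\cite{AC}, \cite{Ni}). We apply it to the correction of the nominal feedback instead of the full closed-loop drift. This is what removes the third derivatives of $\eta$.

\begin{theorem}\label{ThmCompare}
Let \textbf{(A0, A1, A2)} hold. Let $\tilde U$ be smooth with $|\nabla\tilde U|\le M$. Suppose that $\nabla\tilde U=G_1+G_2$, where $|G_1|\le\Lambda_0$ and $G_2$ is $\beta$-Lipschitz with $\beta\le1/2$. Put
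\[
\alpha=(1-3\eps-\beta)^{1/4},\qquad\Lambda_1=\Lambda_0+\eps M/(1-\eps).
\]
If $\alpha^3\bar\Lambda>\Lambda_1$, then the gap of $\tilde A=-\calL+\tilde U$ is at least $\alpha^2\Gamma(\bar\Lambda)$.
\end{theorem}
\begin{proof}
\emph{Step 1: gradient bound.} Write the ground state as $e^{-\phi}$ and put $X=\nabla\phi$. Two trajectories of $\calL$ driven by the same noise approach each other at rate $1-\eps$. By the Feynman-Kac formula, $\ln(e^{-t\tilde A}1)$ is therefore $M/(1-\eps)$-Lipschitz. Letting $t\to\infty$ gives $|X|\le M/(1-\eps)$.

Let $w=W+\phi$ and $\calL_w=\frac12\Delta-\nabla w\cdot\nabla$. The gap of $\tilde A$ equals that of $-\calL_w$ in $L^2(e^{-2w}\rd x)$. The function $\calL\phi-\frac12|\nabla\phi|^2+\tilde U$ is constant, and differentiation gives
\begin{equation}
\calL_wX=X-G,\qquad G=(G_1-\nabla^2\eta\,X)+G_2. \label{Xeq}
\end{equation}
The term in parentheses has norm at most $\Lambda_1$.

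\emph{Step 2: two-point inequality.} For $x\ne y$ let $z=|x-y|/2$ and $e=(x-y)/|x-y|$. For a vector field $Y$ write $[Y]=Y(x)-Y(y)$, and let $[Y]^\perp$ be the part orthogonal to $e$. Put $Z=\frac12[X]\cdot e$. Complete $e$ to an orthonormal basis $e,e_2,\dots,e_d$, and let
\[
\calK=\tfrac12\partial^2_{(e,-e)}+\tfrac12\sum_{i\ge2}\partial^2_{(e_i,e_i)}-\nabla w(x)\cdot\nabla_x-\nabla w(y)\cdot\nabla_y .
\]
The second derivatives are taken along straight lines, on which $e$ is locally constant. This is the generator of coupling by reflection \cite{LR}. By \eqref{Xeq},
\[
\calK Z=Z-\tfrac12[G]\cdot e-\frac{[X]^\perp\cdot[\nabla w]^\perp}{4z}.
\]
Since $[\nabla w]^\perp=[X]^\perp+[\nabla\eta]^\perp$, we have $-[X]^\perp\cdot[\nabla w]^\perp\le\frac14|[\nabla\eta]|^2\le\eps^2z^2$. Therefore
\begin{equation}
\calK Z\le Z+\Lambda_1+(\beta+\eps)z,\qquad\tfrac12[\nabla w]\cdot e\ge(1-\eps)z+Z. \label{KZ}
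\end{equation}

Take the family of lemma \ref{LemFamily} with parameter $\bar\Lambda$, and define
\[
\theta(z)=\alpha\theta_s(\alpha z),\qquad\psi_s(z)=(1-\eps)z-\theta(z),\qquad\Phi_s=Z+\psi_s(z).
\]
Then $\theta\le z$ and $\psi_s'\ge1-\eps-\alpha^2\ge0$. Since $\calK\psi_s(z)=\frac12\psi_s''-\frac12([\nabla w]\cdot e)\psi_s'$, the inequalities \eqref{KZ} give
\begin{align}
\calK\Phi_s&\le(1-\psi_s')\Phi_s+\theta\theta'-\tfrac12\theta''+\eps\theta-(1-2\eps-\beta)z+\Lambda_1\nonumber\\
&\le(1-\psi_s')\Phi_s-\iota,\qquad\iota:=\alpha^3\bar\Lambda-\Lambda_1>0. \label{KPhi}
\end{align}
The second line uses $\theta\theta'-\frac12\theta''=\alpha^4z-\alpha^3\bar\Lambda$.

\emph{Step 3: continuation in $s$.} For $s<s_0$, the function $\Phi_s$ is bounded below and extends continuously to the diagonal, where it equals $\psi_s(0)>0$. Its infimum $I(s)$ is continuous in $s$.

Suppose that $I(s)<0$. For small $t>0$, the function $\Phi_s+t(|x|^2+|y|^2)$ attains a negative minimum off the diagonal. The values of $\Phi_s$ at these points tend to $I(s)$ as $t\to0$. The operator $\calK$ is nonnegative at a minimum, and $\calK(|x|^2+|y|^2)$ is bounded above because $X$ is bounded. Thus \eqref{KPhi} yields
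\[
\iota\le\big(\sup_z\psi_s'-1\big)|I(s)|.
\]
This is impossible for $s=0$, where $\psi_0'<1$. The derivatives $\psi_s'$ are bounded uniformly in $s$, so any negative value of $I$ is bounded away from zero. By continuity, $I(s)\ge0$ for all $s<s_0$. Letting $s\to s_0$ and using \eqref{KZ}, we obtain
\begin{equation}
\tfrac12[\nabla w]\cdot e\ge-\alpha\,(f_0'/f_0)(\alpha z). \label{modulus}
\end{equation}

\emph{Step 4: the gap.} This step is the usual coupling argument, see \cite{GLL}. The ratio $F=f_1/f_0$ solves $\frac12F''+(f_0'/f_0)F'=-\Gamma(\bar\Lambda)F$. Since $F'>0$, \eqref{modulus} implies
\[
\calK F(\alpha z)\le-\bar\gamma F(\alpha z),\qquad\bar\gamma=\alpha^2\Gamma(\bar\Lambda).
\]
Couple two copies of the non-explosive diffusion $\calL_w$ by reflection, and let them coincide after they meet. Then $e^{\bar\gamma t}F(\alpha z_t)$ is a nonnegative supermartingale. Any bounded Lipschitz $h$ satisfies $|h(x)-h(y)|\le C_hF(\alpha z)$ for some $C_h$, so
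\[
|e^{t\calL_w}h(x)-e^{t\calL_w}h(y)|\le C_he^{-\bar\gamma t}F(\alpha z).
\]
Let $\tilde\gamma$ be the gap. Choose $h$ with mean zero and nonzero projection on the corresponding eigenspace. Along a sequence $t\to\infty$, the functions $e^{\tilde\gamma t}e^{t\calL_w}h$ converge almost everywhere to a nonconstant function. Hence $\tilde\gamma\ge\bar\gamma$.
\end{proof}

\section{Guaranteed Rate}
\label{sec:rate}

The potential $U$ in \eqref{normal} need not be globally Lipschitz. We therefore modify it where the nominal control is much larger than its typical size, and show that the two lowest eigenvalues move by much less than the splitting.

\begin{theorem}\label{ThmLower}
Let \textbf{(A0, A1, A2)} hold. Then, in every dimension,
\begin{equation}
\gamma(\nu)\ge(1-C\sqrt\eps)\,\Omega\,\Gamma\big(\Lambda+C\sqrt\eps\,(1+\Lambda)\big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: truncation.} Let
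\[
\delta=\sqrt\eps,\quad r=|x-b/k|=|\xi|/k,\quad r_0=m/k,\quad\rho=\frac{1+\Lambda}{k\delta},\quad D=(r-r_0)_+ .
\]
Note that $1+\Lambda\le2\delta\rho$. Choose a smooth $\chi$ with $0\le\chi'\le1$ and $|\chi''|\le C/\rho$, such that $\chi(r)=r$ for $r\le r_0+2\rho$ and $\chi$ is constant for $r\ge r_0+3\rho$. Let $\Pi$ be the radial map about $b/k$ which replaces $r$ by $\chi(r)$. Its derivative $\Pi'$ has norm at most one and is $(C/\rho)$-Lipschitz. On the range of $\Pi$,
\[
\eps|\xi|\le\Lambda_0:=\Lambda+3\delta(1+\Lambda),\qquad k|\nabla\eta|\le2\Lambda_0 .
\]
Put $\tilde U=U\circ\Pi$. By \eqref{gradU}, theorem \ref{ThmCompare} applies with
\[
G_1=-\Pi'^{\top}\big((\nabla^2\eta\,\xi)\circ\Pi\big),\quad G_2=-k\Pi'^{\top}(\nabla\eta\circ\Pi),\quad M=3\Lambda_0,
\]
and $\beta=k\eps+C\Lambda_0/\rho\le C\delta$. The eigenvalues of $\tilde A=-\calL+\tilde U$ thus satisfy
\begin{equation}
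\tilde\lambda_1-\tilde\lambda_0\ge(1-C\delta)\Gamma(\bar\Lambda),\qquad\bar\Lambda=\Lambda+C\delta(1+\Lambda). \label{truncgap}
\end{equation}
We have $U=\tilde U$ where $D\le2\rho$. Elsewhere $|x-\Pi x|\le D$, and \eqref{gradU} gives
\begin{equation}
|U-\tilde U|\le(3\Lambda+4\eps D)D\le D^2. \label{diff}
\end{equation}

\emph{Step 2: localization.} The variance inequality and \eqref{gauss} give $\|D\|\le1+2\Lambda/k\le2\delta\rho$. By \eqref{transport}, $\|\nabla h\|^2\ge\frac18\|Dh\|^2-\delta^2\rho^2$ for normalized $h$. Lemma \ref{LemForm} then shows that
\[
A-\lambda_j\ge\tfrac1{32}D^2-C\delta^2\rho^2,\qquad j=0,1 .
\]
Apply \eqref{agmon} to the normalized eigenfunction $h_j$, with $g=\frac\rho8\min((D-\rho)_+,\rho)$. Where $D>\rho$, the bracket is at least $D^2/64$. Where $D\le\rho$, it is at least $-C\delta^2\rho^2$ and $g=0$. Hence
\[
\int_{D\ge2\rho}D^2h_j^2\,\rd\mu\le C\delta^2\rho^2e^{-\rho^2/4}\le C\delta^2e^{-\rho^2/8}.
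\]
The same bound holds for the first two eigenfunctions of $\tilde A$, since $\tilde U$ also satisfies the hypothesis of lemma \ref{LemForm}.

Use the eigenfunctions of each operator as test functions for the other. By \eqref{diff} and the min-max principle, $|\lambda_j-\tilde\lambda_j|\le C\delta^2e^{-\rho^2/8}$ for $j=0,1$. Finally $\rho^2/8\ge(1+\Lambda)^2/(32\eps)\ge\bar\Lambda^2$, so this error is at most $C\delta^2\Gamma(\bar\Lambda)$ by lemma \ref{LemGamma}. The theorem follows from \eqref{truncgap}.
\end{proof}

\section{Slow Populations}
\label{sec:slow}

\begin{remark}\label{RemSmooth}
To bound $\gamma_*$ from above we may use $\eta$ with an $\eps$-Lipschitz gradient and $\nabla\eta(0)=0$, without smoothness. Indeed, mollifying $\eta$ and subtracting a linear function preserves \textbf{(A1)} and changes $\nabla\eta$ uniformly by $o(1)$. The form $\int(\frac12|\nabla f+f\nabla W|^2+Uf^2)\,\rd x$ then changes by at most $o(1)\int(|\nabla f|^2+(1+|x|^2)f^2)\,\rd x$. The last integral is equivalent to the squared form norm, so the eigenvalues converge.
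\end{remark}

\subsection{Agents under a constant load}

Let $\Lambda_b=\eps|b|/(\sigma\sqrt\Omega)$ be the part of $\Lambda$ due to the load.

\begin{theorem}\label{ThmLoad}
Under \textbf{(A2)}, $\gamma_*\le(1+C\eps)\,\Omega\,\Gamma((1-C\eps)\Lambda_b)$.
\end{theorem}
\begin{proof}
Rotate so that $b=(-|b|,0,\dots,0)$. Take $\eta=\frac12\eps_\pm x_1^2$ for $\pm x_1\ge0$, where $-\eps\le\eps_-<0<\eps_+\le\eps$. The variables separate, so it suffices to bound the gap in $x_1$. On the two half-lines, the Schr\"odinger potential associated with $A$ is
\[
\tfrac12\Omega_\pm^2x_1^2-|b||\eps_\pm||x_1|-\tfrac12(1+\eps_\pm),\qquad\Omega_\pm^2=(1+\eps_\pm)^2-2k\eps_\pm .
\]
Each half is a rescaled double oscillator with parameter $\Lambda_\pm=|b||\eps_\pm|\Omega_\pm^{-3/2}$. With $E(t)=E_0(t)-t^2/2$, its lowest Neumann eigenvalue is
\[
N_\pm=\Omega_\pm E(\Lambda_\pm)-\tfrac12(1+\eps_\pm),
\]
and its lowest Dirichlet eigenvalue is $N_\pm+\Omega_\pm\Gamma(\Lambda_\pm)$. Dirichlet-Neumann bracketing at $x_1=0$ gives
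\begin{equation}
\gamma\le|N_+-N_-|+\max_\pm\Omega_\pm\Gamma(\Lambda_\pm). \label{bracket}
\end{equation}
By lemma \ref{LemGamma}, $|E'(t)+t|\le1$. If $\Lambda_b\le4$, take $\eps_\pm=\pm\eps$. Then $|N_+-N_-|\le C\eps$, which suffices since $\Gamma(\Lambda_b)\ge\Gamma(4)$.

If $\Lambda_b>4$, then $N_\pm=E(|b||\eps_\pm|)-\frac12+O(\eps\Lambda_b^2)$. Give one of $|\eps_\pm|$ the value $\eps$ and the other the value $(1-C\eps)\eps$. For large enough $C$, the side with the smaller value has the larger Neumann eigenvalue. By continuity there is a choice with $|\eps_\pm|\ge(1-C\eps)\eps$ and $N_+=N_-$. Now use \eqref{bracket}.
\end{proof}

Since $0\le\Lambda-\Lambda_b\le\eps\sqrt{2d}$, theorems \ref{ThmLower} and \ref{ThmLoad} give an exact limit.

\begin{corollary}\label{CorLimit}
Along any sequence of problems with $\eps^2d\to0$ and $\Lambda\to\Lambda_\infty\in[0,\infty)$, we have $\gamma_*/\Omega\to\Gamma(\Lambda_\infty)$.
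\end{corollary}

\subsection{Agents in any dimension}

When $b=0$, the nominal control is spent on counteracting the noise, and it points in the radial direction. We construct a force which assists this control in proportion to $|x_1|$. The optimal population then splits into two groups near $x_1=\pm\Lambda$. The construction works for every $b$.

\begin{theorem}\label{ThmMain}
Under \textbf{(A2)}, for every $d\ge1$, $a\in\Rb$ and $b\in\Rb^d$,
\begin{equation}
\Big|\ln\frac{\Omega}{\gamma_*}-\Lambda^2\Big|\le C\big(1+\Lambda^{3/2}+\sqrt\eps\,\Lambda^2\big). \label{main}
\end{equation}
\end{theorem}
\begin{proof}
The lower bound on $\gamma_*$ follows from theorem \ref{ThmLower} and lemma \ref{LemGamma}. The upper bound follows from lemma \ref{LemForm} when $\Lambda\le C$, and from theorem \ref{ThmLoad} and lemma \ref{LemGamma} when $d=1$. We may thus assume that $d\ge2$ and that $\tau=\eps+1/\Lambda$ is small. Put $\kappa=\sqrt\tau$.

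\emph{Step 1: construction.} Rotate so that $b=(0,b')$, and write $x=(y,x')$ with $y\in\Rb$. Let $r=|x'-b'/k|$ and $r_0=m/k$. Fix a smooth $j$ which is constant near zero, with $0\le j'\le1$ and $j(t)=t-1$ for $t\ge1/2$. Then $\zeta=r_0j(r/r_0)$ satisfies
\begin{equation}
|\nabla\zeta|\le1,\quad\|\nabla^2\zeta\|_\op\le C/r_0,\quad|\zeta|\le|r-r_0|,\quad|r\partial_r\zeta-r_0|\le2|\zeta|. \label{zeta}
\end{equation}
Let $Y=(y,\zeta)$, $z=\zeta/\sqrt{1+\kappa}$ and $z_\pm=(z\pm y)/\sqrt2$. With $G(t)=\int_0^t\min(|s|,\Lambda)\,\rd s$, define
\[
\eta_1=\eps'\big(G(z_+)+G(z_-)\big),\qquad\eta=\eta_1-\nabla\eta_1(0)\cdot x .
\]
The map $x\mapsto(z_+,z_-)$ is $1$-Lipschitz, so $\|\nabla^2\eta\|_\op\le\eps'(1+C\Lambda/r_0)$ almost everywhere. Since $\Lambda/r_0=k\eps$, the choice $\eps'=(1-C\eps)\eps$ is admissible by remark \ref{RemSmooth}. We have $|\nabla\eta|\le3\eps\Lambda$, and both $W$ and $U$ are even in $y$.

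Put
\[
J=\big(G'(z_+)+G'(z_-)\big)/\sqrt2,\qquad\Lambda'=\eps'm/\sqrt{1+\kappa}\in[(1-C\kappa)\Lambda,\Lambda].
\]
Since $\xi\cdot\nabla=k(y\partial_y+r\partial_r)$, \eqref{zeta} gives
\[
U=-\Lambda'J+O(\eps\Lambda|Y|)+\xi\cdot\nabla\eta_1(0).
\]
The last term is $C\eps\Lambda$-Lipschitz. We subtract its $\mu$-mean from $A$, which does not change the gap. By \eqref{LSI}, every normalized $h$ then satisfies
\begin{equation}
\langle h,Ah\rangle=\tfrac12\|\nabla h\|^2-\Lambda'\langle h,Jh\rangle+O\big(\eps(\|\nabla h\|^2+\|Yh\|^2+\Lambda^2)\big). \label{model}
\end{equation}

\emph{Step 2: an effective potential.} Under $\mu_0$, the mean of $r^2$ is $r_0^2-1/2$ and the variance of $r$ is at most $1/2$. The mean of $r$ is therefore within $1$ of $r_0$, and $\|Y\|_{L^2(\mu_0)}\le2$. The first inequality in \eqref{gauss} gives $\|Y\|\le2+6\eps\Lambda\le6\tau\Lambda$. By \eqref{transport},
\begin{equation}
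\|\nabla h\|^2\ge\|Yh\|^2-C\tau(\|Yh\|^2+\Lambda^2). \label{confine}
\end{equation}
Next let $h^2\mu$ be the translate of $\mu$ by $\Lambda'$ in the $y$ direction. Since $\nabla W$ is $(1+\eps)$-Lipschitz, $\|\nabla h\|\le(1+\eps)\Lambda'$. Under this law, $Y$ is within $6\tau\Lambda$ of $(\Lambda',0)$ in root mean square. The function $J$ is $1$-Lipschitz in $Y$ and equals $\Lambda'$ at that point. Hence \eqref{model} gives
\begin{equation}
\lambda_0\le-\tfrac12\Lambda'^2+C\tau\Lambda^2. \label{ground}
\end{equation}

In the $(y,z)$ plane, let $S_0$ be the distance to the two points $(\pm\Lambda',0)$. Let $S$ be the distance to the four points $(\pm\Lambda',0)$, $(0,\pm\Lambda')$. Then
\[
S^2=\sum_\pm\big(|z_\pm|-\Lambda'/\sqrt2\big)^2\le y^2+z^2-2\Lambda'J+\Lambda'^2 .
\]
Also $|Y|^2=y^2+z^2+\kappa z^2\le C(S^2+\Lambda^2)$. Combining \eqref{model}, \eqref{confine} and \eqref{ground}, we get
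\[
A-\lambda_0\ge\Theta:=\tfrac12S^2+\tfrac\kappa2z^2-C\kappa^2(S^2+\Lambda^2).
\]
The term $\kappa z^2/2$ lifts the two wells on the $z$ axis. If one of these is the nearest of the four points, then $\Lambda'\le S+|z|$ and $S_0\le S+\sqrt2\Lambda'$. Otherwise $S_0=S$. In both cases $S_0^2\le18(S^2+z^2)$.

\emph{Step 3: tunnelling.} Let $K(t)=\int_t^\infty(\Lambda'/\sqrt2-|s|)_+\,\rd s$ and
\[
g=\sqrt{1-\kappa}\,\Big[K\Big(\frac{|y|+z}{\sqrt2}\Big)+K\Big(\frac{|y|-z}{\sqrt2}\Big)\Big].
\]
This function is bounded and $\Lambda'$-Lipschitz. It satisfies $|\nabla g|^2\le(1-\kappa)S^2$, both in the $(y,z)$ plane and in $\Rb^d$. It vanishes at $(\pm\Lambda',0)$, and since $S\le S_0$ it follows that $2g\le S_0^2$. For small $\kappa$,
\[
\Theta-\tfrac12|\nabla g|^2\ge\tfrac\kappa4(S^2+z^2)-C\kappa^2\Lambda^2\ge\tfrac\kappa{72}S_0^2-C\kappa^2\Lambda^2 .
\]
The right side is at least $\kappa^2\Lambda^2$ outside a set $\{S_0^2\le C\kappa\Lambda^2\}$, and on that set $2g\le C\kappa\Lambda^2$. Thus \eqref{agmon} gives
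\[
\int e^{2g}h_0^2\,\rd\mu\le Ce^{C\kappa\Lambda^2}.
\]
Since $K(t)+K(-t)=\Lambda'^2/2$, on the slab $|y|\le1$ we have
\[
2g\ge\sqrt{1-\kappa}\,(\Lambda'^2-2\Lambda')\ge(1-C\kappa)\Lambda^2 .
\]
The slab therefore has mass $P\le Ce^{-(1-C\kappa)\Lambda^2}$, and \eqref{slab} gives the same bound for the gap. As $\kappa\Lambda^2\le\sqrt\eps\,\Lambda^2+\Lambda^{3/2}$, the proof is complete.
\end{proof}

\section{Control Design}
\label{sec:design}

\subsection{Design constraint}

Take $a=0$, so that the drift is only known to be an $\ell$-Lipschitz gradient field with value $-b$ at the target. Then $\Omega=\sqrt{Q/R}$, and \eqref{Lambda} becomes
\[
\Lambda^2=\frac{\ell^2Rd}{2Q}+\frac{\ell^2|b|^2}{\sigma^2}\Big(\frac RQ\Big)^{3/2}.
\]
For $b=0$, theorem \ref{ThmMain} gives \eqref{headline}, whatever the noise level. For any family of problems satisfying \textbf{(A2)}, the same theorem shows that $\gamma_*/\Omega$ is bounded away from zero if and only if $\Lambda$ is bounded. The design constraint is therefore
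\begin{equation}
\frac QR\gtrsim\max\Big\{\ell^2d,\ \Big(\frac{\ell|b|}{\sigma}\Big)^{4/3}\Big\}, \label{design}
\end{equation}
where the implied constant depends on the fraction of the rate to be retained.

If \eqref{design} cannot be met, the rate can be recovered by giving up a small part of the cost.

\begin{lemma}\label{LemNominal}
Under \textbf{(A0, A1, A2)}, the nonlinear agents controlled by $u_0$ relax at a rate of at least $\Omega-\ell$. Their average cost exceeds the optimal cost by at most $C\eps^2R\calE$.
\end{lemma}
\begin{proof}
Their generator is $\calL$, whose gap is at least $1-\eps$. Their average cost is the Rayleigh quotient of $H$ at the square root of the density of $\mu$. The excess is thus $\mu(U)$ minus the lowest eigenvalue of $A$, which is at most $C\Lambda^2$ by lemma \ref{LemForm}. In the original units this bound is $C\sigma^2R\Omega\Lambda^2=C\eps^2R\calE$.
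\end{proof}

For example, let $b=0$ and $a=\sqrt{Q/R}$, and fix any $\eps\le\eps_0$. All admissible potentials are strongly convex with condition number $1+O(\eps)$, and the cost has the same minimizer. The uncontrolled population relaxes at a rate of at least $a-\ell$, and the linearly controlled one at a rate of at least $\Omega-\ell$. Yet by theorem \ref{ThmMain}, some of these populations relax under the optimal feedback at a rate of at most $C\Omega e^{-\eps^2d/C}$.

\subsection{Convex potentials}

For convex potentials the slowdown saturates as the nonlinearity grows. We use reverse hypercontractivity, due to Borell in the Gaussian case, in the following form \cite{Bakry}. If $\nabla^2W\ge I$, $h_\pm\ge0$ and $0<s\le1-e^{-t}$, then
\begin{equation}
\langle h_+,e^{t\calL}h_-\rangle\ge\mu(h_+^s)^{1/s}\,\mu(h_-^s)^{1/s}. \label{reverse}
\end{equation}

\begin{theorem}\label{ThmConvex}
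Let \textbf{(A0)} hold, let $\nu$ be convex with $\nabla\nu(0)=0$, and let $x_r=0$. Then
\[
\gamma(\nu)\ge\tfrac16\sqrt{Q/R}\;e^{-5d/2}.
\]
\end{theorem}
\begin{proof}
The normal form \eqref{normal} does not require \textbf{(A2)}, and we use it with $a=0$ and $b=0$. Then $\nabla^2W\ge I$, $U=-x\cdot\nabla\nu\le0$, and $H$ is unitarily equivalent to $A+d/2$. In this proof $\lambda_j$ are the eigenvalues of $H$.

Let $f_\pm$ be the positive and negative parts of an eigenfunction for $\lambda_1$, each normalized in $L^2(\rd x)$. Testing the eigenvalue equation with $f_\pm$ gives
\[
\tfrac12\int\big(|\nabla f_\pm+f_\pm\nabla\nu|^2+|x|^2f_\pm^2\big)\rd x=\lambda_1 .
\]
The corresponding functions $h_\pm\in L^2(\mu)$ satisfy
\[
\|\nabla h_\pm\|^2=\int|\nabla f_\pm+f_\pm\nabla\nu+xf_\pm|^2\,\rd x\le4\lambda_1 .
\]
By Jensen's inequality and \eqref{LSI}, for $s=8/9$,
\[
\mu(h_\pm^s)^{1/s}\ge\exp\big(-(\tfrac1s-\tfrac12)\,\mu(h_\pm^2\ln h_\pm^2)\big)\ge e^{-5\lambda_1/2}.
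\]
Since $U\le0$, the Feynman-Kac formula and \eqref{reverse} give $\int f_+e^{-5H}f_-\,\rd x\ge e^{-5d/2-5\lambda_1}$. Jensen's inequality for the spectral measure gives $\int f_\pm e^{-5H}f_\pm\,\rd x\ge e^{-5\lambda_1}$. The function $f=f_++f_-$ has squared norm $2$, so
\[
2e^{-5\lambda_0}\ge\int fe^{-5H}f\,\rd x\ge2e^{-5\lambda_1}\big(1+e^{-5d/2}\big).
\]
Hence $\gamma\ge\frac15\ln(1+e^{-5d/2})\ge\frac16e^{-5d/2}$.
\end{proof}

\begin{corollary}\label{CorConvex}
Let $x_r=0$ and $L>0$. Let $\gamma_L$ be the infimum of $\gamma(\nu)$ over smooth $\nu$ with $\nabla\nu(0)=0$ and $0\le\nabla^2\nu\le LI$. For all $Q,R,\sigma>0$ and $d\ge1$,
\[
C^{-1}e^{-Cn}\le\frac{\gamma_L}{\sqrt{Q/R}}\le Ce^{-n/C},\qquad n=d\min\Big\{1,\frac{L^2R}{Q}\Big\}.
\]
\end{corollary}
\begin{proof}
This class is \textbf{(A1)} with $a=\ell=L/2$ and $b=0$. If $L^2R/Q$ is below a small universal constant, then $\Omega$ is comparable to $\sqrt{Q/R}$ and $\Lambda^2$ is comparable to $n$, so theorem \ref{ThmMain} applies. For larger $L$, $n$ is comparable to $d$. The upper bound then holds because $\gamma_L$ is nonincreasing in $L$, and the lower bound is theorem \ref{ThmConvex}.
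\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For isotropic quadratic costs and Langevin drifts close to an isotropic linear one, we have determined the leading exponent of the worst-case relaxation rate under optimal feedback. The relevant measure of nonlinearity is the Hessian error multiplied by the size of the nominal control. When this product is large, the optimal feedback can divide the population between two regions in which control is slightly cheaper, and agents then pass between them only rarely. The constraint \eqref{design} excludes this, and so does the nominal linear feedback at a small extra cost.

Some questions remain. We have not optimized $\eps_0$, the other constants, or the error terms in \eqref{main}. For $b=0$ and bounded $\Lambda$, the double oscillator gives a lower bound, but we have not identified the exact limit of $\gamma_*/\Omega$. For general convex potentials, the best constant in the exponent of theorem \ref{ThmConvex} is open. Anisotropic costs and second order Langevin agents are natural further cases.

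\begin{thebibliography}{99}
\bibitem{BFT} K. Bakshi, D. D. Fan and E. A. Theodorou. Schr\"odinger approach to optimal control of large-size populations. arXiv:1810.06064, 2018.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
\bibitem{AC} B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. \emph{J. Amer. Math. Soc.}, 24:899--916, 2011.
\bibitem{Ni} L. Ni. Estimates on the modulus of expansion for vector fields solving nonlinear equations. arXiv:1107.2351, 2011.
\bibitem{GLL} F. Gong, H. Li and D. Luo. A probabilistic proof of the fundamental gap conjecture via the coupling by reflection. arXiv:1303.2459, 2013.
\bibitem{CCE} L.-P. Chaintron, G. Conforti and K. Eichinger. Propagation of weak log-concavity along generalised heat flows via Hamilton-Jacobi equations. arXiv:2508.07931, 2025.
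\bibitem{Aida} S. Aida. An estimate of the gap of spectrum of Schr\"odinger operators which generate hyperbounded semigroups. \emph{J. Funct. Anal.}, 185:474--526, 2001.
\bibitem{Gross} L. Gross. Invariance of intrinsic hypercontractivity under perturbation of Schr\"odinger operators. arXiv:2412.20282.
\bibitem{Conforti} G. Conforti. Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton Jacobi Bellman equations. arXiv:2206.04009, 2022.
\bibitem{KMP} D. Kalise, L. M. Moschen and G. A. Pavliotis. Feedback control and local convexification of Wasserstein gradient flows. arXiv:2603.13588, 2026.
\bibitem{GHBN} L. Guo, C. Hartmann, T. Berger and F. N\"uske. Optimal bias potentials via ergodic optimal control and generator learning. arXiv:2609.28010, 2026.
\bibitem{Kappen} H. J. Kappen. Path integrals and symmetry breaking for optimal control theory. arXiv:physics/0505066, 2005.
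\bibitem{MMLB} J. Meibohm, S. Monter, S. A. M. Loos and C. Bechinger. Finite-time transitions in optimal control and non-equilibrium relaxation. arXiv:2604.25798, 2026.
\bibitem{Merzbacher} E. Merzbacher. \emph{Quantum Mechanics}, 3rd edition. Wiley, 1998.
\bibitem{BE} D. Bakry and M. \'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, pages 177--206. Springer, 1985.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173:361--400, 2000.
\bibitem{Agmon} S. Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14:860--872, 1986.
\bibitem{Bakry} D. Bakry. L'hypercontractivit\'e et son utilisation en th\'eorie des semigroupes. In \emph{Lectures on Probability Theory (Saint-Flour, 1992)}, Lecture Notes in Math. 1581, pages 1--114. Springer, 1994.
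\end{thebibliography}

\end{document}
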